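# A CROSSING PROOF OF CLIPPED WATER-TAUTENING FOR ENERGY HARVESTING MIMO BROADCASTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Nan, Chen and Wang state that their clipped water-tautening algorithm maximizes, with complexity $\mathcal O(M^2)$ for $M$ energy arrivals, the weighted throughput of an energy harvesting MIMO broadcast transmitter with a finite battery and non-ideal circuit power. We give a short proof. Every feasible energy curve meets the constant-level curve selected by the algorithm, and splicing the two curves there loses no throughput. No convex reformulation, KKT conditions or comparison of successive water-levels is needed. We assume a nonzero weighted channel in each epoch and count the exact solution of a water-level equation as one step. The printed pseudocode needs an end condition and a tie-breaking rule. We supply both, and show by example that it can be suboptimal without the latter.

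***Index Terms*—** Energy harvesting, MIMO broadcasting, circuit power, water-filling, exchange argument.

## 1. INTRODUCTION

A transmitter that runs on harvested energy can neither spend energy before it arrives nor store more than its battery holds. If it pays a fixed circuit power whenever it is on, it must also decide when to stay silent. Nan, Chen and Wang [1] studied this problem for time-varying multi-input multi-output (MIMO) broadcast channels. Their Theorem 1 asserts that a "clipped water-tautening" algorithm finds an optimal schedule with worst-case complexity $\mathcal O(M^2)$.

The development in [1] passes through a convex reformulation, the Karush-Kuhn-Tucker (KKT) conditions and two structural lemmas. Its proofs are deferred to a journal version, which we have not consulted. The companion work [2] justifies the analogous data-scheduling algorithm by exhibiting Lagrange multipliers. The most economical treatment of time-varying costs that we know is that of Cruise et al. [3], for energy storage. It also builds a global certificate: one shows that successive levels move in the direction required by complementary slackness, and then sums by parts. The methods in [4, 5] solve such nested problems by different algorithms. For a *static* channel with *zero* circuit power, Tutuncuoglu and Yener [6] argue more directly that a competing policy must cross a constant-power line, which does better up to the crossing. Related comparisons of trajectories appear in production planning [7].

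In this paper, we show that the crossing idea of [6] suffices for the whole problem of [1]. We replace the straight line by the energy curve of a constant water-level, and Jensen's inequality by Everett's single-price inequality [8]. Working in continuous time, we obtain the crossing from the intermediate value theorem. Each call of the algorithm is then justified on its own, and one argument covers both of its exits. The proof also gives optimality among schedules that vary their power within an epoch. The on-off thresholds come from [1, 9]. Our tie-breaking rule adapts the treatment in [3] of costs that are not strictly convex. No lemma of [1] is assumed.

Section 2 fixes the model, and Section 3 proves the theorem. Section 4 shows why ties must be broken, and Section 5 concludes.

## 2. MODELING PRELIMINARIES

The instants $0=t_0<\dots<t_N=T$ divide time into epochs of lengths $L_i=t_i-t_{i-1}$. In epoch $i$, user $k\in\{1,\dots,K\}$ has channel matrix $\boldsymbol H_{i,k}$ and white Gaussian noise of unit variance. Number the users so that their weights satisfy $w_1\ge\dots\ge w_K\ge w_{K+1}:=0$. We assume that in every epoch some user of positive weight has a nonzero channel. This is implicit in [1], where the rate function is strictly concave.

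### 2.1. Uplink-Downlink Duality

We use two published facts about the channel. First, by [10], the dirty-paper region of epoch $i$ with sum-power $P$ consists of the rate vectors $\boldsymbol r\ge0$ for which there are $\boldsymbol Q_k\succeq0$ with $\sum_k\operatorname{tr}\boldsymbol Q_k\le P$ and
$$\sum_{k\in\mathcal S}r_k\le\log\Big|\boldsymbol I+\sum_{k\in\mathcal S}\boldsymbol H_{i,k}^\dagger\boldsymbol Q_k\boldsymbol H_{i,k}\Big|,\qquad\forall\mathcal S\subseteq\{1,\dots,K\}.$$
Second, for fixed $\boldsymbol Q$, this polytope has a successive-decoding corner at which the constraints for all the sets $\{1,\dots,k\}$ are tight; see, e.g., [11].

Since $\sum_kw_kr_k=\sum_k(w_k-w_{k+1})(r_1+\dots+r_k)$, the largest weighted sum-rate is
$$R_i(P)=\max_{\boldsymbol Q_k\succeq0,\ \sum_k\operatorname{tr}\boldsymbol Q_k\le P}\ \sum_{k=1}^K(w_k-w_{k+1})\log|\boldsymbol S_k(\boldsymbol Q)|,\tag{1}$$
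where $\boldsymbol S_k(\boldsymbol Q):=\boldsymbol I+\sum_{u\le k}\boldsymbol H_{i,u}^\dagger\boldsymbol Q_u\boldsymbol H_{i,u}$.

### 2.2. Energy Arrivals

The battery has capacity $E_{\max}$. Energy $E_m\in[0,E_{\max}]$ arrives at time $T_m:=t_{a_m}$, where $0=a_0<\dots<a_M=N$. (If $a_M<N$, the last epochs would be unconstrained.) The energy consumed by time $T_m$ must lie between the non-overflow and causality bounds
$$E_m^c:=\Big(\sum_{j=0}^mE_j-E_{\max}\Big)^+,\qquad E_m^a:=\sum_{j=0}^{m-1}E_j.$$
These satisfy $0\le E_m^c\le E_m^a$.

### 2.3. Circuit Power

When it is on with transmit-power $P\ge0$ in epoch $i$, the transmitter consumes power $P+\alpha$, where $\alpha>0$, and achieves rate $R_i(P)$. When it is off, both quantities are zero.

## 3. OPTIMALITY OF CLIPPED WATER-TAUTENING

With power $P_i$ and on-time $l_i$ in epoch $i$, problem (7) of [1] reads
$$\begin{aligned}\max_{P_i\ge0,\ 0\le l_i\le L_i}\quad&\sum_{i=1}^NR_i(P_i)\,l_i\\ \text{s. t.}\quad&E_m^c\le\sum_{i=1}^{a_m}(P_i+\alpha)l_i\le E_m^a,\quad m=1,\dots,M.\end{aligned}\tag{2}$$
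The following properties are needed only to make the algorithm well defined.

**Lemma 1** *The function $R_i$ is continuous, strictly increasing and strictly concave on $[0,\infty)$. Moreover, $R_i(0)=0$, and $R_i(P)/P\to0$ as $P\to\infty$.*

*Proof.* The objective in (1) is concave and the constraints are jointly convex in $(\boldsymbol Q,P)$, so $R_i$ is concave. We have $0\le R_i(P)\le c\log(1+cP)$ for some constant $c$. Together with concavity, this gives continuity and the claims at $0$ and $\infty$.

Serving a single user with positive weight and nonzero channel shows that $R_i$ is unbounded. Being concave and nondecreasing, it is therefore strictly increasing. Hence maximizers $\boldsymbol Q,\boldsymbol Q'$ for two different powers have $\boldsymbol S_k(\boldsymbol Q)\ne\boldsymbol S_k(\boldsymbol Q')$ for some $k$ with $w_k>w_{k+1}$. Strict concavity of $\log|\cdot|$, applied to convex combinations of $\boldsymbol Q$ and $\boldsymbol Q'$, gives that of $R_i$. ∎

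### 3.1. Continuous-Time Schedules

A *schedule* $x$ divides $[0,T]$ into finitely many intervals, on each of which the transmitter is off, or on with a constant power. Let $U_x(t)$ be the energy used and $D_x(t)$ the weighted data delivered by time $t$. The curve $U_x$ is continuous and nondecreasing. Call $x$ *feasible* if $E_m^c\le U_x(T_m)\le E_m^a$ for all $m$.

We regard $(\boldsymbol P,\boldsymbol l)$ as the schedule whose on-periods start at the beginnings of the epochs. Problem (2) then maximizes $D_x(T)$ over the feasible schedules of this special form.

### 3.2. Energy Efficiency and Water-Levels

For $\omega>0$, define
$$P_i(\omega):=\arg\max_{P\ge0}\,[R_i(P)-P/\omega],\qquad \frac1{\omega_i^{ee}}:=\max_{P\ge0}\frac{R_i(P)}{P+\alpha}.\tag{3}$$
In [1], $P_i(\omega)$ and the *threshold* $\omega_i^{ee}$ are written $R'^{-1}(1/\omega;\mathcal H_i)$ and $\omega_{ee}(\mathcal H_i)$.

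By Lemma 1, both maxima are attained, and $P_i(\omega)$ is the unique point where $R_i$ has a supporting line of slope $1/\omega$. Thus $P_i(\cdot)$ is nondecreasing. It takes every positive value, since $R_i$ has a supporting line of positive slope at every $P>0$. It is therefore continuous and unbounded.

At a threshold, $\omega$ does not determine the on-time. We therefore define a *level* as a pair $v=(\omega,s)$, where $s\in[0,1]$ if $\omega$ is a threshold and $s=0$ otherwise. Levels are ordered lexicographically. In epoch $i$, the *level-$v$ schedule* uses power $P_i(\omega)$ for a time
$$l_i(v):=\begin{cases}0,&\omega<\omega_i^{ee},\\ sL_i,&\omega=\omega_i^{ee},\\ L_i,&\omega>\omega_i^{ee}.\end{cases}\tag{4}$$
By time $T_m$ it uses the energy $F_m(v):=\sum_{i\le a_m}(P_i(\omega)+\alpha)\,l_i(v)$.

**Lemma 2** *(a) Each $F_m$, $1\le m\le M$, is nondecreasing and takes every value in $[0,\infty)$.*

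*(b) Let $y$ be the level-$v$ schedule and $x$ any schedule. If $U_x(t)=U_y(t)$, then $D_x(t)\le D_y(t)$.*

*Proof.* (a) Both factors of each summand are nonnegative and nondecreasing. The sum vanishes for small $\omega$, tends to infinity with $\omega$, and is continuous away from the thresholds. At a threshold, it moves continuously from its left limit to its right limit as $s$ runs through $[0,1]$.

(b) Consider the rate minus $1/\omega$ times the consumed power. In epoch $i$, this is $0$ when the transmitter is off. When it is on, it equals
$$R_i(P)-\frac{P+\alpha}{\omega}=(P+\alpha)\Big[\frac{R_i(P)}{P+\alpha}-\frac1\omega\Big].$$
The left side is largest at $P_i(\omega)$, and the right side shows that this largest value has the sign of $\omega-\omega_i^{ee}$. By (4), $y$ therefore maximizes the quantity at every instant. Integration gives $D_x(t)-U_x(t)/\omega\le D_y(t)-U_y(t)/\omega$. ∎

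### 3.3. Optimal Sum-Power Allocation

By Lemma 2(a), there are levels $v_m^-\le v_m^+$ with
$$F_m(v_m^-)=E_m^c,\qquad F_m(v_m^+)=E_m^a.\tag{5}$$
Any roots may be used, provided that the same root is taken for both equations when $E_m^c=E_m^a$.

---

**Algorithm 1** Clipped water-tautening [1], with ties resolved

**procedure** ScheduleW

1. Set $E_M^c:=E_M^a$. Repeat steps 2–4 until no epoch remains.
2. Obtain $(\tau,v,E)$ from FirstChangeW, and write $v=(\omega,s)$.
3. Output $P_i(\omega)$ and $l_i(v)$ for the epochs before $T_\tau$.
4. For $m>\tau$, replace $E_m^c$ by $(E_m^c-E)^+$ and $E_m^a$ by $E_m^a-E$. Restart time at $T_\tau$, and renumber the remaining epochs and arrivals.

**function** FirstChangeW

Start with $v^-=-\infty$ and $v^+=+\infty$. For $m=1,\dots,M$:

1. Solve (5).
2. If $v_m^+\le v^+$, set $(\tau^+,v^+):=(m,v_m^+)$.
3. If $v_m^-\ge v^-$, set $(\tau^-,v^-):=(m,v_m^-)$.
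4. If $v^->v^+$ and $\tau^-<\tau^+$, return $(\tau^-,v^-,E^c_{\tau^-})$.
5. If $v^-\ge v^+$ and $\tau^-\ge\tau^+$, return $(\tau^+,v^+,E^a_{\tau^+})$.

---

Here $\tau$ indexes arrivals rather than epochs. Apart from notation, there are two differences from the pseudocode in [1].

- *End condition.* We set $E_M^c=E_M^a$, which amounts to giving the unusable last arrival the size $E_{\max}$. Otherwise the printed loop can end without returning. The additional exit in [1] for the last arrival then becomes redundant.
- *Ties.* We compare pairs $(\omega,s)$, whereas [1] compares only $\omega$. This matters only if two epochs share a threshold or two distinct roots lie at the same threshold. Section 4 shows that the theorem is false without such a repair.

The next lemma is the core of the proof.

**Lemma 3** *Suppose that $0\le E_m^c\le E_m^a$ for all $m$, and $E_M^c=E_M^a$. Then FirstChangeW returns some $(\tau,v,E)$. For every feasible schedule $x$, there is a feasible schedule $z$ that follows the level-$v$ schedule until $T_\tau$ and has $D_z(T)\ge D_x(T)$.*

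*Proof.* After the updates in iteration $m$, we have $v^-=\max_{j\le m}v_j^-$ and $v^+=\min_{j\le m}v_j^+$. The function returns whenever $v^->v^+$. If it reaches iteration $M$, then $v^-\ge v_M^-=v_M^+\ge v^+$. If equality holds throughout, then $\tau^-=M$ and step 5 applies. So the function returns in some iteration $n\le M$. At either exit,
$$\tau=\min(\tau^-,\tau^+),\qquad v^+\le v\le v^-.\tag{6}$$
Let $y$ be the level-$v$ schedule.

*The schedule $y$ satisfies the constraints with $m<n$.* If $\tau<n$, the returned level was not updated in iteration $n$, so $v$ is $\max_{m<n}v_m^-$ or $\min_{m<n}v_m^+$. This maximum is at most this minimum, because iteration $n-1$ did not return. If $\tau=n$, then $v^-=v_n^-\le v_n^+=v^+$, so $v=v^-=v^+$ by (6). In both cases $v_m^-\le v\le v_m^+$ for all $m<n$, and the claim follows from (5) and the monotonicity of $F_m$.

*The energy curves meet.* By (5), (6) and the feasibility of $x$,
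$$U_y(T_{\tau^+})\ge E^a_{\tau^+}\ge U_x(T_{\tau^+}),\qquad U_y(T_{\tau^-})\le E^c_{\tau^-}\le U_x(T_{\tau^-}).$$
By continuity, $U_x(t)=U_y(t)$ for some $t$ in the closed interval between $T_{\tau^-}$ and $T_{\tau^+}$. In particular, $T_\tau\le t\le T_n$.

*Splice at $t$.* Let $z$ follow $y$ before $t$ and $x$ afterwards. Then $U_z=U_y$ on $[0,t]$ and $U_z=U_x$ on $[t,T]$. A constraint with $T_m<t$ has $m<n$ and is inherited from $y$. All other constraints are inherited from $x$. Finally, $D_z(T)-D_x(T)=D_y(t)-D_x(t)\ge0$ by Lemma 2(b). ∎

We can now prove the theorem of [1]. Its bound does not involve $N$, so it must be read as counting each solution of a water-level equation as one step. The work of computing the threshold and the output, done once per epoch, is counted separately.

**Theorem 1** *In the model of Section 2, Algorithm 1 outputs an optimal solution of (2), which is also optimal among all feasible schedules. It solves at most $M(M+1)$ scalar equations of the form (5), and its worst-case complexity is $\mathcal O(M^2)$ in the above sense.*

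*Proof.* Requiring $U_x(T)=E_M^a$ loses nothing. Leftover energy can be spent in the last epoch, by raising a power or switching on briefly, and this neither lowers the throughput nor affects an earlier constraint. A feasible schedule with $U_x(T)=E_M^a$ exists: spend each arrival before the next one.

It therefore suffices to prove the following by induction on $M$: *if bounds satisfying the hypotheses of Lemma 3 admit a feasible schedule $x$, then the output is feasible and has throughput at least $D_x(T)$.*

Take $z$ from Lemma 3. It agrees with the output until $T_\tau$, and $U_z(T_\tau)=F_\tau(v)=E$. If $\tau=M$, we are done. Otherwise, for $m>\tau$,
$$(E_m^c-E)^+\le U_z(T_m)-E\le E_m^a-E,$$
with equality throughout for $m=M$. So the updated bounds satisfy the hypotheses of Lemma 3, and the rest of $z$ is feasible for them. By induction, the rest of the output is feasible for them and at least as good as the rest of $z$. The whole output is therefore feasible, with throughput at least $D_z(T)\ge D_x(T)$. Since it has the form $(\boldsymbol P,\boldsymbol l)$, it solves (2).

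A call with $j$ arrivals remaining solves at most $2j$ equations, leads to $\mathcal O(j)$ comparisons and updates, and removes at least one arrival. The total number of equations is thus at most $\sum_{j=1}^M2j=M(M+1)$, and there are $\mathcal O(M^2)$ other steps. ∎

### 3.4. Optimal Broadcasting Solution

No broadcast transmission with sum-power $P$ in epoch $i$ has weighted rate above $R_i(P)$. For the power output by Algorithm 1, a maximizer of (1) attains this rate, and the transformation in [10] converts it into downlink covariance matrices. With the on-times output by Algorithm 1, these matrices solve the original broadcasting problem, (5) of [1].

## 4. NUMERICAL EXAMPLE

Take one single-antenna user of weight $1$, with $N=M=2$, $L_1=L_2=2$, $\alpha=1$, $E_{\max}=2$ and $(E_0,E_1,E_2)=(2,1,2)$. The first epoch must use between $1$ and $2$ Joules, and the two epochs together must use $3$. Let
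$$R_1(P)=\ln(1+P),\qquad R_2(P)=\ln\big(1+(1+e^2)P\big).$$
The best energy efficiencies are $\eta_1=e^{-1}$ and $\eta_2=1+e^{-2}$, attained at $P=e-1$ and $P=\tanh1$. At their thresholds, the two epochs can absorb up to $2e\approx5.44$ and $2(1+\tanh 1)\approx3.52$ Joules. The first roots of (5) are unique:
$$v_1^-=\big(e,\tfrac1{2e}\big),\qquad v_1^+=\big(e,\tfrac1e\big).$$

The pseudocode in [1] sees only $\omega^-=\omega^+=e$ and $\tau^-=\tau^+$, so it returns at once with $E=2$. It spends $2$ Joules on the worse channel and achieves $2\eta_1+\eta_2\approx1.87$ nats. This failure persists under small changes of the channels and of $E_0$ and $E_1$, because both energy bounds lie strictly inside $(0,2e)$.

Algorithm 1 sees $v_1^-<v_1^+$ and continues. The next root has $\omega=1/\eta_2<e$, so step 4 returns $E=1$. The resulting throughput is the optimum, $\eta_1+2\eta_2\approx2.64$ nats.

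## 5. CONCLUSIONS

With the end condition imposed and ties resolved by the on-time fraction, clipped water-tautening is optimal and solves $\mathcal O(M^2)$ water-level equations. The proof rests on two facts. A constant level delivers the most data for the energy it uses, and every feasible schedule meets the energy curve of the level that the algorithm returns.
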